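\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diam}{diam}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[Asymptotically Exact Bounds for Decentralized Abstractions]{Asymptotically Exact Discretization Bounds for Decentralized Abstractions of Smooth Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This report asks how coarsely a given coupled multi-agent system can be discretized if every agent is to have a well posed decentralized abstraction. Boskos and Dimarogonas proved that cells of diameter of order $v^2$ suffice, where $v$ bounds the free inputs. For bounded, globally Lipschitz couplings we give a less restrictive condition, based on the influence that an agent receives from the agents whose cells it does not know. Suppose further that the couplings are smooth with bounded derivatives, and that this influence first appears in the time derivative of finite order $r+1$, with magnitude $\kappa$. For small $v$ and small time steps $T$, we show that all regular cell decompositions of radius at most $\rho$ are well posed if $\rho+\kappa T^{r+1}/(r+1)!\le(1-\varepsilon)vT$, and that some are not if this quantity is at least $(1+\varepsilon)vT$. Hence the largest radius that is admissible with short time steps is asymptotic to $\frac{r}{r+1}(r!/\kappa)^{1/r}v^{1+1/r}$. Every $r\ge1$ occurs. The same exponent is optimal among sufficiently fine cubic grids, where it is attained with constant inputs.
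\end{abstract}

\maketitle

\section{Introduction}

High level plans for continuous systems are commonly computed on a discrete model, called an abstraction, and then implemented by feedback. The cost of this computation grows with the number of discrete states, so one would like to use cells that are as large as the dynamics allow. For a single nonlinear plant, abstractions can be obtained from approximate simulation and bisimulation relations \cite{PGT,ZPMT}. For a network, it is preferable to build one small model per agent.

Boskos and Dimarogonas \cite{BD15} introduced such models for agents with a coupling term and a free input of magnitude at most $v$. Each agent knows its own cell and those of its neighbors. A discretization is well posed if this knowledge always lets the agent guarantee some successor cell, whatever the other agents do. The main result of that paper \cite[Proposition 4.1]{BD15} gives well posedness for cells of diameter up to $v^2/(4M\tilde L)$ and suitable time steps. Here $M$ bounds the couplings and $\tilde L$ is a combination of their Lipschitz constants.

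The same authors later treated invariant domains and multiple transitions \cite{BDejc}, knowledge of the cells up to a larger distance in the graph \cite{BDsiam}, and local bounds over a finite horizon \cite{BDaut}. These are the results closest to ours. Their conditions are sufficient ones, and they involve the couplings through bounds and Lipschitz constants. To our knowledge, the largest admissible discretization of a given nonlinear network has not been determined, even in order of magnitude.

We work with the notion of well posedness of \cite{BD15} and with bounded, globally Lipschitz couplings. Our conditions depend on how much the uncontrolled motion of an agent varies with the initial states that are unknown to it. Theorem \ref{thm:lip} is an explicit sufficient condition of this kind, and it implies the condition of \cite{BD15}.

The main result is Theorem \ref{thm:main}. It concerns smooth couplings with bounded derivatives, for which the unknown states first affect the derivative of some finite order $r+1$ of an agent's state, with magnitude $\kappa$. For each such system, as $v$ and the time step $T$ tend to zero, the cell radii $\rho$ for which all regular decompositions are well posed are described by
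\[
\rho+\frac{\kappa\,T^{r+1}}{(r+1)!}\le(1+o(1))\,vT .
\]
This condition is both sufficient and necessary. It yields the largest radius, of order $v^{1+1/r}$, with its exact leading constant. The order $v^2$ of \cite{BD15} is therefore the right one only when $r=1$. For a ring of agents with $n$ states each, we obtain grids with $O(v^{-(n+1)})$ cells per unit volume, whereas \cite{BD15} requires the order $v^{-2n}$ (Example \ref{exm}).

We also prove two converse results that need no smoothness. The feedback laws of \cite{BD15,BDejc} steer an agent to a single point, and Proposition \ref{prop:rigid} bounds the time step of every Lipschitz law with this property. Part of the above region lies beyond that bound and needs a different controller. Theorem \ref{thm:grid} treats cubic grids. For nonconstant couplings and small parameters, it gives necessary and sufficient conditions that agree up to factors depending only on the dimension of an agent.

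Several ingredients are borrowed. The division of the input into a part that cancels the coupling and a part that corrects the initial state is from \cite{BD15}, and the saturation of the resulting law is used in \cite{BDaut}. Larger information sets, reference trajectories that account for the motion of the neighbors, and the measurement of cells by enclosing balls appear in \cite{BDsiam}. The integer $r$ is an analogue of the relative degree of a disturbance \cite{Isi}. The controller in Theorem \ref{thm:main} adapts the idea of the zero effort miss from guidance theory \cite{Zar}.

\section{Preliminaries and Notation}

The Euclidean norm is $|\cdot|$, and $B(R)$ is the closed ball of radius $R$ about the origin. Sums of sets are Minkowski sums. For a nonempty bounded set $A\subset\R^n$ we put
\[
\rad A:=\min_{c\in\R^n}\ \sup_{a\in A}|a-c|,
\]
and we call a minimizer $c$ a center of $A$. The map $\sat:\R^n\to B(v)$ is the nearest point projection, which is $1$-Lipschitz.

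There are $N$ agents, and $\N_i\subset\{1,\dots,N\}\setminus\{i\}$ is the set of neighbors of agent $i$. For $x=(x_1,\dots,x_N)\in\R^{Nn}$ we write $\|x\|:=\max_i|x_i|$, and $x_K:=(x_j)_{j\in K}$ for a set $K$ of agents. The quantities $\delta t$ and $v_{\max}$ of \cite{BD15} are denoted by $T$ and $v$.

\section{Abstractions for Multi-Agent Systems}

We consider the system
\begin{equation}\label{sys}
\dot x_i=f_i(x_i,x_{\N_i})+u_i,\qquad x_i\in\R^n,\quad |u_i|\le v,\quad i=1,\dots,N .
\end{equation}
Throughout, $|f_i|\le M$, and $f_i$ is globally Lipschitz with constant $L_1>0$ in $x_{\N_i}$ and $L_2>0$ in $x_i$. We also regard $f_i$ as a function on $\R^{Nn}$ and write $f=(f_1,\dots,f_N)$. Then $f$ is $\Lambda$-Lipschitz for the norm $\|\cdot\|$, where
\[
b:=L_1\max_i\sqrt{|\N_i|},\qquad \Lambda:=L_2+b .
\]

Each agent has a fixed information set $K_i\supset\{i\}\cup\N_i$, which consists of the agents whose initial cells it knows. With $K_i=\{i\}\cup\N_i$, the next three definitions give the framework of \cite{BD15}. Larger sets require no additional work. In all cases, only the states of the agent and its neighbors are available during a transition.

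\begin{dfn}
A \emph{cell decomposition} $\Sc=\{S_l\}$ is a countable cover of $\R^n$ by sets of uniformly bounded diameter whose interiors are nonempty, connected and pairwise disjoint. Its \emph{radius} is $\sup_l\rad S_l$, which is at most its diameter $d_{\max}:=\sup_l\diam S_l$. It is \emph{regular} if each cell lies in the closure of its interior. A \emph{cell configuration} of agent $i$ is a tuple $(l_j)_{j\in K_i}$ of cell indices.
\end{dfn}

\begin{dfn}
Fix $\Sc$, a time step $T>0$ and a cell configuration of $i$. A feedback law $k_i(t,x_i,x_{\N_i};x_{i0})$ has \emph{property (P)} if two conditions hold. First, for some $T'>T$ and each $x_{i0}$, it is locally Lipschitz in $(t,x_i,x_{\N_i})$ for $0\le t<T'$. Second, $|k_i|\le v$ whenever $t\le T$, $x_{i0}\in S_{l_i}$, and $x_j\in S_{l_j}+B((M+v)T)$ for all $j\in\{i\}\cup\N_i$.
\end{dfn}

\begin{dfn}\label{dfn:wp}
The discretization $(\Sc,T)$ is \emph{well posed} if, for every agent $i$ and every cell configuration $(l_j)_{j\in K_i}$, there are a law $k_i$ with property (P) and a cell $S'$ such that the following holds. For any cells $S_{l_j}$, $j\notin K_i$, any laws $k_j$, $j\ne i$, with property (P), and any initial states $x_j(0)=x_{j0}\in S_{l_j}$, $j=1,\dots,N$, the solution of \eqref{sys} with $u_j=k_j$ for all $j$ satisfies $x_i(T)\in S'$. The discretization is \emph{pointwise well posed} if $S'$ can always be replaced by a single point.
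\end{dfn}

By \cite[Proposition 3.5]{BD15}, these closed loop solutions exist on $[0,T]$, and along them $|u_j|\le v$ for all $j$. Well posedness means that the transition system of each agent, whose states are cells and whose actions are cell configurations, has a successor for every configuration. Note that any Lipschitz function of time with values in $B(v)$ has property (P). In particular, so does the zero law.

We now quantify the information that an agent lacks. Let $\varphi(t,z)$ be the flow of $\dot x=f(x)$. For $\xi\in(\R^n)^{K_i}$, let $Z_i(\xi):=\{z\in\R^{Nn}:z_{K_i}=\xi\}$.

\begin{dfn}
The \emph{velocity spread} and the \emph{position spread} of the system are
\[
\sigma(t):=\sup_{i,\xi}\rad\{\dot\varphi_i(t,z):z\in Z_i(\xi)\},\qquad
\omega(t):=\sup_{i,\xi}\rad\{\varphi_i(t,z):z\in Z_i(\xi)\}.
\]
\end{dfn}

Both functions are independent of the input bound and of the discretization. The effect of the latter will be bounded through
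\[
E_\rho(t):=\Lambda\rho e^{\Lambda t}+v(e^{\Lambda t}-1).
\]

\begin{prop}\label{prop:basic}
(i) Let $x(\cdot)$ solve \eqref{sys} on $[0,T]$, and let $\|x(0)-z\|\le\rho$. Then, for every $i$,
\begin{align}
|f_i(x(t))-\dot\varphi_i(t,z)|&\le E_\rho(t),\qquad t\in[0,T],\label{vel}\\
\Big|x_i(T)-\varphi_i(T,z)-(x_i(0)-z_i)-\int_0^Tu_i\Big|&\le TE_\rho(T).\label{pos}
\end{align}

(ii) The functions $\dot\varphi_i(\cdot,z)$ and $\sigma$ are $\Lambda M$-Lipschitz, $\omega$ is $M$-Lipschitz, and $\sigma(t)\le bMte^{L_2t}$.

(iii) If each $K_i$ contains all agents that are reached from $i$ by passing to a neighbor at most $m$ times, then $\sigma(t)\le2M(\Lambda t)^m/m!$. If each $K_i$ contains the neighbors of all its members, then $\sigma\equiv0$.
\end{prop}

\begin{proof}
(i) Gronwall's inequality gives $\|x(t)-\varphi(t,z)\|\le E_\rho(t)/\Lambda$. This implies \eqref{vel}, and \eqref{pos} follows by integration.

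(ii) The Lipschitz bounds follow from $\|\dot\varphi\|\le M$ and Fact I(i) in the Appendix. Given $i$ and $\xi$, let $\chi$ solve $\dot\chi=f_i(\chi,\xi_{\N_i})$ with $\chi(0)=\xi_i$. For $z\in Z_i(\xi)$, the function $g:=|\dot\varphi_i(\cdot,z)-\dot\chi|$ satisfies $g(t)\le L_2\int_0^tg+bMt$. Hence $g(t)\le bMte^{L_2t}$.

(iii) We iterate over the graph, as in \cite{BDsiam}. Take $z,z'\in Z_i(\xi)$, and let $g_a(t)$ be the maximum of $|\dot\varphi_j(t,z)-\dot\varphi_j(t,z')|$ over the agents $j$ within $a$ steps of $i$. Then $g_m\le2M$, and $g_a(t)\le\Lambda\int_0^tg_{a+1}$ for $a<m$. Thus $g_0(t)\le2M(\Lambda t)^m/m!$. For the last claim, let $m\to\infty$.
\end{proof}

\section{Admissible Space-Time Discretizations}

Our first result uses only the standing assumptions. An agent follows a velocity that is central among those it cannot rule out, and it spends the rest of its input on correcting its initial state.

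\begin{thm}\label{thm:lip}
Let $\mu(t):=v-\sigma(t)-E_\rho(t)$, and assume that
\begin{equation}\label{suff}
\mu>0\ \text{ on }[0,T],\qquad \rho<\int_0^T\mu .
\end{equation}
Then $(\Sc,T)$ is pointwise well posed for every cell decomposition $\Sc$ of radius at most $\rho$. Moreover, if $0\le R<\int_0^T\mu-\rho$, then for each agent and cell configuration the final point can be chosen freely in some ball of radius $R$.
\end{thm}

\begin{proof}
Fix an agent $i$ and a cell configuration, and let $\xi_j$ be a center of $S_{l_j}$ for $j\in K_i$. Choose $\eta>0$ such that $\mu-\eta>0$ on $[0,T]$ and $I:=\int_0^T(\mu-\eta)\ge\rho+R$.

\step{STEP 1: Selection of the reference velocity.}
Divide $[0,T]$ into intervals of length at most $h:=\eta/(2\Lambda M)$. At each division point $t_*$, let $p(t_*)$ be a center of $\{\dot\varphi_i(t_*,z):z\in Z_i(\xi)\}$, and interpolate linearly. If $t_*$ is an endpoint of the interval containing $t$, then Proposition \ref{prop:basic}(ii) gives
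\[
|\dot\varphi_i(t,z)-p(t_*)|\le\Lambda Mh+\sigma(t_*)\le\sigma(t)+\eta .
\]
By convexity of the norm,
\begin{equation}\label{ref}
|\dot\varphi_i(t,z)-p(t)|\le\sigma(t)+\eta,\qquad t\in[0,T],\ z\in Z_i(\xi).
\end{equation}

\step{STEP 2: Selection of the feedback and verification of the transition.}
For $w\in B(R)$, define
\[
k_i:=\sat\Big(p(t)-f_i(x_i,x_{\N_i})+\frac{\mu(t)-\eta}{I}\,(\xi_i+w-x_{i0})\Big),
\]
with $p$ and $\mu$ held constant after time $T$. This law has property (P). Consider a closed loop solution as in Definition \ref{dfn:wp}, and obtain $z\in Z_i(\xi)$ from $x(0)$ by replacing its components in $K_i$ with $\xi$. Then $\|x(0)-z\|\le\rho$. By \eqref{vel} and \eqref{ref}, the argument of $\sat$ has norm at most
\[
\sigma(t)+\eta+E_\rho(t)+\mu(t)-\eta=v
\]
along the solution. The saturation is therefore inactive, and integration gives $x_i(T)=\xi_i+w+\int_0^Tp$. This point depends neither on the initial state nor on the other agents' laws, and it belongs to some cell.
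\end{proof}

The restrictions of \cite[Proposition 4.1]{BD15} are $v<M$, $d_{\max}>0$, and two interval conditions that together are equivalent to
\begin{equation}\label{old}
M\tilde LT^2-vT+d_{\max}\le0,\qquad \tilde L:=2L_2+4b .
\end{equation}

\begin{cor}\label{cor:lip}
Condition \eqref{suff} holds in each of the following cases.

(i) $v<M$, inequality \eqref{old} holds, and $\rho=d_{\max}>0$.

(ii) $\Lambda T\le1/4$, $\sigma\le v/4$ on $[0,T]$, and $\rho\le vT/3$.
\end{cor}

\begin{proof}
(i) Put $\alpha:=L_2T$, $\beta:=bT$ and $q:=v-M(2\alpha+4\beta)$. By \eqref{old}, $0<\rho\le qT$. Since $0<q<v<M$, we have $\Lambda T=\alpha+\beta<1/2$. On $[0,1/2]$ it holds that $e^s\le1+1.3s\le1.65$. Hence Proposition \ref{prop:basic}(ii) gives
\[
\sigma(t)+v(e^{\Lambda t}-1)\le M(1.3\alpha+3\beta)\,t/T,\qquad \Lambda\rho e^{\Lambda t}\le0.825\,q .
\]
It follows that $\mu\ge0.175\,q>0$. Furthermore, $\rho e^{\Lambda T}\le T(q+1.3M(\alpha+\beta))$, so
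\[
\int_0^T\mu-\rho\ge T\big(v-M(0.65\alpha+1.5\beta)\big)-\rho e^{\Lambda T}\ge MT(0.05\alpha+1.2\beta)>0 .
\]

(ii) Here $\mu\ge v\big(\tfrac34-\tfrac1{12}e^{1/4}-(e^{1/4}-1)\big)>v/3$.
\end{proof}

Part (i) shows that Theorem \ref{thm:lip} covers every discretization allowed by \cite{BD15}. Part (ii) allows cells of a larger order when $\sigma$ grows more slowly than linearly. For instance, if $\sigma\equiv0$, as on a complete graph, then the radius $v/(12\Lambda)$ is allowed for any $M$.

The next result shows that a restriction on $\sigma$ cannot be avoided when the final state is a single point. Since the law is Lipschitz up to time $T$, it must then cancel the influence of the other agents at every instant.

\begin{prop}\label{prop:rigid}
If $(\Sc,T)$ is pointwise well posed for some $\Sc$, then $\sigma(t)\le ve^{\Lambda t}$ for all $t\in[0,T]$.
\end{prop}

\begin{proof}
Fix $i$ and $\xi$. We may assume that $\N_i\ne\emptyset$, since otherwise $\varphi_i(t,\cdot)$ is constant on $Z_i(\xi)$. Choose cells containing $\xi_j$, $j\in K_i$, and let $k_i$ and $x^*$ be the corresponding law and final point. For $z\in Z_i(\xi)$, let $x^z$ be the closed loop solution from $z$ when all other agents use the zero law.

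Fix $z$. For a continuous function $\zeta$ on $[0,T]$, let $X[\zeta]$ solve
\[
\dot X=f_i(X,y(t))+k_i(t,X,y(t);\xi_i),\qquad X(0)=\xi_i,\qquad y:=x^z_{\N_i}+\zeta .
\]
Then $X[0]=x_i^z$. For uniformly small $\zeta$, these solutions exist on $[0,T]$, remain in a fixed compact set, and depend on $\zeta$ in a Lipschitz way in the supremum norm. Let $\mathcal P_\eta$ be the set of $\eta$-Lipschitz functions $\zeta$ with $\zeta(0)=0$.

\step{STEP 1: For small $\eta$, we have $X[\zeta](T)=x^*$ for all $\zeta\in\mathcal P_\eta$.}
Assume first that $\zeta$ is smooth. Prescribe $x_i=X[\zeta]$ and $x_{\N_i}=x^z_{\N_i}+\zeta$, and let the remaining agents evolve from their components of $z$ with zero input. By Gronwall's inequality, $\|x(t)-x^z(t)\|=O(\eta)$, uniformly in $t$ and $\zeta$. The inputs that produce the prescribed motion of the neighbors are
\[
u_j(t)=\dot\zeta_j(t)+f_j(x^z(t))-f_j(x(t)),\qquad j\in\N_i .
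\]
They are Lipschitz in $t$ and of size $O(\eta)$. For small $\eta$, they have property (P) once they are extended as constants after $T$. Thus $x(\cdot)$ is a closed loop solution as in Definition \ref{dfn:wp}, and $X[\zeta](T)=x^*$. The smooth functions are uniformly dense in $\mathcal P_\eta$, so the claim follows.

\step{STEP 2: We have $X[\zeta]=X[0]$ for all $\zeta\in\mathcal P_{\eta/2}$.}
Fix $t\in(0,T]$, and let $\zeta,\zeta'\in\mathcal P_\eta$ agree at $t$. The function $\zeta''$ that equals $\zeta$ before $t$ and $\zeta'$ after $t$ belongs to $\mathcal P_\eta$. Forward uniqueness gives $X[\zeta''](t)=X[\zeta](t)$. Backward uniqueness from $x^*$ gives $X[\zeta''](t)=X[\zeta'](t)$. Hence $X[\zeta](t)=Y(\zeta(t))$ for some function $Y$ on the ball of radius $\eta t$.

Let $|a|<\eta t$, and let $a'\ne a$ be so close to $a$ that $h:=|a'-a|/(\eta-|a|/t)\le t$. For $s\le t$, put
\[
\zeta(s):=as/t,\qquad \zeta'(s):=\zeta(s)+(a'-a)\max\{0,s-t+h\}/h,
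\]
and keep both functions constant after $t$. They belong to $\mathcal P_\eta$, agree on $[0,t-h]$, and differ by at most $|a'-a|$. Gronwall's inequality gives
\[
|Y(a')-Y(a)|=O(h|a'-a|)=O(|a'-a|^2).
\]
Thus $Y$ has zero derivative in the open ball and is constant there.

\step{STEP 3: Estimation of the spread.}
If $z'\in Z_i(\xi)$ is close to $z$, then $x^{z'}_{\N_i}-x^z_{\N_i}\in\mathcal P_{\eta/2}$, by continuous dependence and because $\N_i\subset K_i$. Step 2 then gives $x_i^{z'}=x_i^z$. Since $Z_i(\xi)$ is connected, $x_i^z$ is the same function $X$ for all $z\in Z_i(\xi)$. By \eqref{vel},
\[
|\dot\varphi_i(t,z)-\dot X(t)|\le E_0(t)+v=ve^{\Lambda t}
\]
for all these $z$, which proves the bound.
\end{proof}

\section{Admissible Discretizations for Smooth Dynamics}

We call the system \emph{smooth} if $f$ is of class $C^\infty$ and its derivatives of every order are bounded. In that case, define
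\[
F_i^{(1)}:=f_i,\qquad F_i^{(m+1)}:=DF_i^{(m)}\,f .
\]
Thus $F_i^{(m)}(z)$ is the $m$-th time derivative of $\varphi_i(t,z)$ at $t=0$.

\begin{dfn}
The \emph{order} $r\in\{1,2,\dots,\infty\}$ of a smooth system is the supremum of the integers $m$ such that, for every $i$, the functions $F_i^{(1)},\dots,F_i^{(m)}$ depend only on $z_{K_i}$. If $r$ is finite, we put
\[
A_i(\xi):=\{F_i^{(r+1)}(z):z\in Z_i(\xi)\},\qquad \kappa:=\sup_{i,\xi}\rad A_i(\xi)\in(0,\infty).
\]
\end{dfn}

Assume that $r$ is finite, and let $C:=\max_i\sup|F_i^{(r+2)}|$. Given $i$ and $\xi$, let $c$ be a center of $A_i(\xi)$ and define
\begin{equation}\label{poly}
p(t):=\sum_{m=0}^{r-1}F_i^{(m+1)}(\xi)\frac{t^m}{m!}+c\,\frac{t^r}{r!}.
\end{equation}
For $z\in Z_i(\xi)$, the vector $a:=F_i^{(r+1)}(z)-c$ satisfies $|a|\le\kappa$, and Taylor's formula gives
\begin{equation}\label{taylor}
\Big|\dot\varphi_i(t,z)-p(t)-a\frac{t^r}{r!}\Big|\le\frac{Ct^{r+1}}{(r+1)!}.
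\end{equation}
From this estimate, its integral, and Fact I(i), we obtain
\begin{equation}\label{spreads}
\Big|\sigma(t)-\frac{\kappa t^r}{r!}\Big|\le\frac{Ct^{r+1}}{(r+1)!},\qquad
\Big|\omega(t)-\frac{\kappa t^{r+1}}{(r+1)!}\Big|\le\frac{Ct^{r+2}}{(r+2)!}.
\end{equation}

We call a pair $(\rho,T)$ of positive numbers \emph{admissible} if $(\Sc,T)$ is well posed for every regular cell decomposition $\Sc$ of radius at most $\rho$. We can now state the main result.

\begin{thm}\label{thm:main}
Let the system be smooth and of finite order $r$. For every $\varepsilon\in(0,1)$ there are $\tau_0,v_0>0$, depending on $f$, the sets $K_i$ and $\varepsilon$, such that the following hold for all $0<v\le v_0$, $0<T\le\tau_0$ and $\rho>0$.

(a) The pair $(\rho,T)$ is admissible if
\begin{equation}\label{in}
\rho+\frac{\kappa T^{r+1}}{(r+1)!}\le(1-\varepsilon)vT .
\end{equation}

(b) The pair $(\rho,T)$ is not admissible if
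\begin{equation}\label{out}
\rho+\frac{\kappa T^{r+1}}{(r+1)!}\ge(1+\varepsilon)vT .
\end{equation}
\end{thm}

Under \eqref{in}, the unknown part of the velocity may be almost $(r+1)v$ at the end of the step, so the agent cannot cancel it. Instead, the agent measures this part early, predicts its total effect, and compensates in advance.

\begin{proof}
Steps 1--3 prove (a), and Steps 4 and 5 prove (b).

\step{STEP 1: Selection of the target and of the feedback.}
Put $\theta:=\varepsilon/12$ and $C_1:=2\Lambda e^\Lambda+C/\kappa$. Take $\tau_0\le1$ such that $(r+1)\theta^{-r-1}C_1\tau_0\le\theta$. Then $\delta:=C_1vT$ satisfies
\begin{equation}\label{delta}
(r+1)\theta^{-r-1}\delta\le\theta v,\qquad\text{and in particular}\quad\delta\le v .
\end{equation}

Let $\Sc$ be regular of radius at most $\rho$, and fix an agent $i$ and a cell configuration. Let $\xi$ consist of centers of the cells in this configuration, and define $p$ by \eqref{poly}. The union of the interiors of the cells is dense. We can therefore find $w\in B(\varepsilon vT/2)$, a cell $S'$ and $\eta\in(0,(1-\theta)T)$ such that
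\[
x^*:=\xi_i+w+\int_0^Tp\qquad\text{satisfies}\qquad x^*+B(3v\eta)\subset S' .
\]

On $[\theta T,T]$, define
\[
\psi(t):=\frac1{r+1}\sum_{m=0}^r\Big(\frac Tt\Big)^m ,
\]
and extend $\psi$ continuously by constants. We have $\psi(T)=1$, and $|\dot\psi|\le r\theta^{-r-1}/T$ on $[\theta T,T]$. Hence, for $t\in[\theta T,T)$,
\begin{equation}\label{psi}
1\le\psi(t)\le\theta^{-r},\qquad \frac{\psi(t)-1}{T-t}\le\frac{r\theta^{-r-1}}T,\qquad
(T-t)\psi(t)t^r=\frac{T^{r+1}-t^{r+1}}{r+1}.
\end{equation}
Consider the law
\begin{equation}\label{law}
k_i:=\sat\Big(-\frac{x_i-x^*+\int_t^Tp}{\max\{T-t,\eta\}}-\psi(t)\big(f_i(x_i,x_{\N_i})-p(t)\big)\Big).
\end{equation}
It is locally Lipschitz and bounded by $v$, so it has property (P).

\step{STEP 2: Estimation of the predicted miss.}
Take any closed loop solution as in Definition \ref{dfn:wp}. Obtain $z\in Z_i(\xi)$ from $x(0)$ by replacing its components in $K_i$ with $\xi$, and let $a$ be as in \eqref{taylor}. Write
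\[
f_i(x(t))-p(t)=a\frac{t^r}{r!}+e(t).
\]
Condition \eqref{in} gives $\rho\le vT$ and $T^{r+1}/(r+1)!\le vT/\kappa$. By \eqref{vel} and \eqref{taylor},
\[
|e(t)|\le E_\rho(T)+\frac{CT^{r+1}}{(r+1)!}\le\delta,\qquad t\in[0,T].
\]
Define the predicted miss by
\[
y(t):=x_i(t)-x^*+\int_t^Tp+a\,\frac{T^{r+1}-t^{r+1}}{(r+1)!}.
\]
Then $y(T)=x_i(T)-x^*$ and $\dot y=u_i+e$. In particular, $|\dot y|\le2v$ on $[0,T]$. By \eqref{in},
\[
|y(0)|\le\rho+|w|+\frac{\kappa T^{r+1}}{(r+1)!}\le(1-6\theta)vT .
\]
Hence $|y(\theta T)|\le(1-4\theta)vT$, and the function $g(t):=y(t)/(T-t)$ satisfies
\begin{equation}\label{gstart}
|g(\theta T)|\le\frac{1-4\theta}{1-\theta}\,v\le(1-3\theta)v .
\end{equation}

\step{STEP 3: Verification of the transition.}
On $[\theta T,T-\eta]$, the identity in \eqref{psi} shows that the argument of $\sat$ in \eqref{law} equals $-g-\psi e$. At $t=\theta T$ its norm is less than $v$, by \eqref{delta} and \eqref{gstart}. As long as the norm remains at most $v$, we have $u_i=-g-\psi e$, and so
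\[
\dot g=\frac{\dot y+g}{T-t}=\frac{1-\psi}{T-t}\,e,\qquad |\dot g|\le\frac{r\theta^{-r-1}\delta}T .
\]
During this time,
\[
|g|+|\psi e|\le(1-3\theta)v+r\theta^{-r-1}\delta+\theta^{-r}\delta\le(1-2\theta)v .
\]
By continuity, the saturation is inactive on the whole of $[\theta T,T-\eta]$, and $|g(T-\eta)|\le v$. Therefore
\[
|x_i(T)-x^*|=|y(T)|\le|y(T-\eta)|+2v\eta\le3v\eta .
\]
Thus $x_i(T)\in S'$, which proves (a).

\step{STEP 4: Selection of a configuration and a decomposition for (b).}
Put $\varepsilon':=\varepsilon/5$. Since $F_i^{(r+1)}$ is Lipschitz, Fact I(i) shows that $\rad A_i(\xi)$ is continuous in $\xi$. For some $i$, the set $U:=\{\xi:\rad A_i(\xi)>(1-\varepsilon')\kappa\}$ is thus open and nonempty. The function $f_i$ depends only on $z_{K_i}$. If it vanished on $U$, then all $F_i^{(m)}$ would vanish on the open set $\{z:z_{K_i}\in U\}$, contrary to the definition of $U$. We fix $\xi\in U$ with $f_i(\xi)\ne0$.

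Let $H:=\{\varphi_i(T,z):z\in Z_i(\xi)\}$. By the integral of \eqref{taylor}, we can decrease $\tau_0$ and choose $v_0$ so that, for all $T\le\tau_0$,
\begin{equation}\label{small}
\rad H\ge(1-\varepsilon')\frac{\kappa T^{r+1}}{(r+1)!},\qquad
3\Lambda Te^{\Lambda T}\le\varepsilon',\qquad
4v_0+\tfrac12\Lambda MT<|f_i(\xi)| .
\end{equation}
Assume \eqref{out}. It remains true with $\rho':=\min\{\rho,2vT\}$ in place of $\rho$. By Fact II, there is a regular decomposition $\Sc$ in which $S_0:=\xi_i+B(\rho')$ is a cell and all other cells have diameter at most $\min\{\rho',\varepsilon'vT\}$. Its radius is at most $\rho$. Take a cell configuration in which agent $i$ has the cell $S_0$ and each other $j\in K_i$ has a cell containing $\xi_j$.

\step{STEP 5: Exclusion of all successor cells.}
Suppose that a law $k_i$ and a cell $S'$ satisfy Definition \ref{dfn:wp} for this configuration. For $z\in Z_i(\xi)$ and $h\in B(\rho')$, start the system from $z$ with $z_i$ replaced by $z_i+h$, and let the other agents use the zero law. By \eqref{pos} and \eqref{small},
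\[
|x_i(T)-\varphi_i(T,z)-h|\le vT+TE_{\rho'}(T)\le(1+\varepsilon')vT .
\]
Since $x_i(T)\in S'$, this gives
\begin{equation}\label{incl}
H+B(\rho')\subset S'+B((1+\varepsilon')vT).
\end{equation}

If $S'\ne S_0$, then \eqref{incl} and Fact I(ii) yield $\rad H+\rho'\le(1+2\varepsilon')vT$. On the other hand, \eqref{out} and \eqref{small} give
\[
\rad H+\rho'\ge(1-\varepsilon')(1+5\varepsilon')vT>(1+2\varepsilon')vT,
\]
a contradiction. If $S'=S_0$, then \eqref{incl} implies $|\varphi_i(T,z)-\xi_i|\le4vT$. But
\[
|\varphi_i(T,z)-\xi_i|\ge T|f_i(\xi)|-\tfrac12\Lambda MT^2>4vT
\]
by \eqref{small}, again a contradiction. Hence $(\Sc,T)$ is not well posed.
\end{proof}

\begin{cor}\label{cor:main}
Let the system be smooth and of finite order $r$. Let $\tau>0$ be such that $\omega>0$ on $(0,\tau]$; by \eqref{spreads}, every small $\tau$ qualifies. Let $\rho^*(v)$ be the supremum of the $\rho$ for which $(\rho,T)$ is admissible for some $T\le\tau$. Then
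\[
\rho^*(v)=(1+o(1))\,\frac r{r+1}\Big(\frac{r!}\kappa\Big)^{1/r}v^{1+1/r}\qquad\text{as }v\to0 .
\]
The lower bound is achieved by pointwise well posed discretizations, and it holds without regularity of the cells.
\end{cor}

\begin{proof}
Fix $\varepsilon\in(0,1)$. For the lower bound, take
\[
T:=\big((1-\varepsilon)r!\,v/\kappa\big)^{1/r},\qquad \rho:=(1-\varepsilon)\tfrac r{r+1}vT .
\]
By \eqref{spreads}, $\mu(t)\ge v-\kappa t^r/r!-O(vT)$ on $[0,T]$. For small $v$, we thus have $\mu\ge\varepsilon v-O(vT)>0$ and
\[
\int_0^T\mu\ge vT\Big(\frac{r+\varepsilon}{r+1}-O(T)\Big)>\rho .
\]
Hence Theorem \ref{thm:lip} applies.

For the upper bound, let $(\rho,T)$ be admissible with $T\le\tau$. Then arbitrarily fine cubic grids are well posed with step $T$, and \eqref{pos} with $x(0)=z$ gives $\omega(T)\le vT+TE_0(T)\le v\tau e^{\Lambda\tau}$. Since $\omega$ is continuous and positive on $(0,\tau]$, this forces $T\le\tau_0$ when $v$ is small. By Theorem \ref{thm:main}(b),
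\[
\rho<\max_{t\ge0}\Big((1+\varepsilon)vt-\frac{\kappa t^{r+1}}{(r+1)!}\Big)
=\frac r{r+1}\Big(\frac{r!}\kappa\Big)^{1/r}\big((1+\varepsilon)v\big)^{1+1/r}.
\]
Since $\varepsilon$ is arbitrary, the result follows.
\end{proof}

By Proposition \ref{prop:rigid} and \eqref{spreads}, pointwise well posedness requires $T\le(1+o(1))(r!\,v/\kappa)^{1/r}$ as $v\to0$. Theorem \ref{thm:main}(a) allows time steps that are longer by any fixed factor below $(r+1)^{1/r}$. No law with property (P) that steers to a single point can cover this additional range.

\begin{exm}\label{exm}
Place $N\ge5$ agents on a ring, with $\N_i=\{i-1,i+1\}$ and $K_i=\{i-1,i,i+1\}$. For $x_i=(x_{i,1},\dots,x_{i,n})$, let
\[
f_i:=\Big(\tanh x_{i,2},\ \dots,\ \tanh x_{i,n},\ \sum_{j\in\N_i}\sin(x_{j,1}-x_{i,1})\Big).
\]
For $n=1$ this is a Kuramoto ring. For $n=2$ it is a ring of inertial oscillators with saturated velocities.

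Along the flow, the time derivatives of $x_{j,1}$ of order less than $n$ depend only on $x_j$. The derivative of order $n$ equals a function of $x_j$ plus $\Pi_j\dot x_{j,n}$, where $\Pi_j:=\prod_{m=2}^n\cosh^{-2}x_{j,m}$. By induction, $F_i^{(1)},\dots,F_i^{(n)}$ depend only on $x_{K_i}$. The same holds for $F_i^{(n+1)}$, apart from the term
\[
\sum_{\pm}\cos(x_{i\pm1,1}-x_{i,1})\,\Pi_{i\pm1}\sin(x_{i\pm2,1}-x_{i\pm1,1})
\]
in its last component. As $x_{i\pm2}$ vary, this term fills an interval of half-length at most $2$, with equality when $x_{K_i}=0$. Hence $r=n$, $\kappa=2$, and
\[
\rho^*(v)=(1+o(1))\,\frac n{n+1}\Big(\frac{n!}2\Big)^{1/n}v^{1+1/n}.
\]

For $n=1$ we have $M=L_2=b=2$, so \eqref{old} allows intervals of length at most $v^2/96$. The true threshold for the length is asymptotic to $v^2/2$. For $n=2$, the largest radius is asymptotic to $\frac23v^{3/2}$. For general $n$, cubic grids with $O(v^{-(n+1)})$ cells per unit volume are well posed, whereas \eqref{old} requires at least the order $v^{-2n}$.
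\end{exm}

\section{Admissible Grid Discretizations}

The decomposition used for Theorem \ref{thm:main}(b) has cells of very different sizes. We finally show that the same exponent governs uniform grids. A \emph{grid of side $s$} is the decomposition into the closed cubes of a translate of the lattice $s\mathbb Z^n$. The next result does not require smoothness. We put $\Delta:=\max_i\diam f_i(\R^{Nn})$, which is positive unless all $f_i$ are constant.

\begin{thm}\label{thm:grid}
Assume that $\Lambda T\le1/(8\sqrt n)$.

(a) If $\omega(T)\le vT/(4\sqrt n)$, then every grid of side $s=vT/\sqrt n$ is well posed with time step $T$. The inputs can be taken constant on $[0,T]$, and dependent only on the agent's cell configuration and its own initial state.

(b) If a grid of side $s$ is well posed with time step $T$, and if $3v+3\sqrt n\Lambda s+\Lambda MT<\Delta$, then $s\le4vT$ and $\omega(T)\le3\sqrt n\,vT$.
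\end{thm}

\begin{proof}
We use the bounds $e^{\Lambda T}\le\frac87$ and $e^{\Lambda T}-1\le\frac87\Lambda T\le\frac17$.

(a) The grid has radius $\rho=\sqrt n\,s/2=vT/2$. Fix an agent $i$ and a cell configuration with centers $\xi$. Let $c$ be a center of $\{\varphi_i(T,z):z\in Z_i(\xi)\}$, and let $c'$ be the center of a cube containing $c$. The input
\[
u_i:=(c'-c+\xi_i-x_{i0})/T
\]
has norm at most $2\rho/T=v$ for $x_{i0}\in S_{l_i}$, so it has property (P). Given a closed loop solution, obtain $z$ from $x(0)$ by replacing its components in $K_i$ with $\xi$. By \eqref{pos},
\[
|x_i(T)-c'|\le|\varphi_i(T,z)-c|+TE_\rho(T)\le\frac s4+\frac{12}7\Lambda T\cdot vT<\frac s2 .
\]
Hence $x_i(T)$ lies in the cube with center $c'$.

(b) Choose $i$ with $\diam f_i(\R^{Nn})=\Delta$, and put
\[
D(z):=\varphi_i(T,z)-z_i,\qquad R:=\tfrac87\big(vT+\sqrt n\Lambda Ts\big).
\]
Given $z\in\R^{Nn}$, choose cubes containing $z_j$ for $j\in K_i$. Let $Q$ be the cube of agent $i$, and let $Q+s\lambda$, with $\lambda\in\mathbb Z^n$, be its successor. Start the system from $z$ with $z_i$ replaced by an arbitrary point of $Q$, and let the other agents use the zero law. By \eqref{pos} with $\rho=\sqrt n\,s$,
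\[
Q+D(z)\subset Q+s\lambda+B(R).
\]
Fact I(iii) then gives $|D(z)-s\lambda|\le R$. Thus the connected set $D(\R^{Nn})$ is contained in $s\mathbb Z^n+B(R)$.

If $R<s/2$, this set lies in a single ball of radius $R$. Since $|D(z)-Tf_i(z)|\le\Lambda MT^2/2$, we would get $\Delta\le2R/T+\Lambda MT$, contrary to the hypothesis. Therefore $s/2\le R\le\frac87vT+\frac17s$, which gives $s\le\frac{16}5vT$.

Finally, for any $i$ and $\xi$, estimate \eqref{pos} with $x(0)=z$ shows that all points $\varphi_i(T,z)$, $z\in Z_i(\xi)$, lie within $\frac87vT$ of one cube. Hence $\omega(T)\le\sqrt n\,s/2+\frac87vT\le3\sqrt n\,vT$.
\end{proof}

Under the hypotheses of (b), part (a) applies with the input bound $12nv$ and gives a coarser grid with the same time step. In this range, measuring the neighbors during a transition is therefore worth at most a factor $12n$ in the input bound.

\begin{cor}
Let the system be smooth and of finite order $r$. There are $s_0,\tau,c_1,c_2>0$ such that the following hold for all small $v$. Every grid of side $s\le s_0$ that is well posed with a time step $T\le\tau$ satisfies $s\le c_2v^{1+1/r}$. The grids of side $c_1v^{1+1/r}$ are well posed, with constant inputs, for some $T\le\tau$.
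\end{cor}

\begin{proof}
Since $\kappa>0$, we have $\Delta>0$. Choose $s_0$ and $\tau$ such that $\Lambda\tau\le1/(8\sqrt n)$ and $3\sqrt n\Lambda s_0+\Lambda M\tau\le\Delta/2$. By \eqref{spreads}, we may also require that $\omega(t)$ be within a factor $2$ of $\kappa t^{r+1}/(r+1)!$ on $(0,\tau]$. For $v<\Delta/6$, Theorem \ref{thm:grid}(b) gives $T=O(v^{1/r})$ and $s\le4vT$. Theorem \ref{thm:grid}(a) applies when $T$ is a sufficiently small fixed multiple of $v^{1/r}$.
\end{proof}

\section{Conclusions}

For each smooth system of finite order, we have found the admissible cell radii and short time steps to leading order as the input bound tends to zero. They depend on the system only through $r$ and $\kappa$. For Lipschitz systems, we have obtained a sufficient condition that extends the one in \cite{BD15}, together with converse bounds for steering to a point and for cubic grids.

The converse results concern Definition \ref{dfn:wp}, in which the other agents may use any law with property (P). They do not restrict schemes in which the agents agree on their controllers. We leave open the exact constants for nonsmooth systems and for smooth systems of infinite order, as well as the possible gain from anisotropic cells adapted to the dynamics.

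\section{Appendix}

\noindent\textbf{Fact I.} \emph{(i) If two bounded families $A=\{a_z\}$ and $A'=\{a_z'\}$ satisfy $|a_z-a'_z|\le\eta$ for all $z$, then $|\rad A-\rad A'|\le\eta$. (ii) $\rad(A+B(R))=\rad A+R$. (iii) If $Q$ is compact and nonempty and $Q+a\subset Q+B(R)$, then $|a|\le R$.}

\begin{proof}
For each $c$, the quantity $\sup_{a\in A}|a-c|$ changes by at most $\eta$ when $A$ is replaced by $A'$. It increases by exactly $R$ when $A$ is replaced by $A+B(R)$. This proves (i) and (ii). For (iii), maximize the inner product with $a$ over both sides of the inclusion to get $|a|^2\le R|a|$.
\end{proof}

\noindent\textbf{Fact II.} \emph{For every closed ball $S_0$ of positive radius and every $\eta>0$, there is a regular cell decomposition in which $S_0$ is a cell and all other cells have diameter at most $\eta$.}

\begin{proof}
Place the origin at the center of $S_0$, and take a grid of cubes of diameter $\eta$ with a vertex at the origin. The cells are $S_0$ and the nonempty sets $Q\setminus S_0$, where $Q$ is a cube of the grid. They cover $\R^n$ and have disjoint interiors. Since $S_0$ is closed, each $Q\setminus S_0$ lies in the closure of its interior $\operatorname{int}(Q)\setminus S_0$.

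It remains to check that this interior is connected. Each cube lies in an orthant, which we may take to be the positive one. Two points of $\operatorname{int}(Q)\setminus S_0$ are then joined to their coordinatewise maximum by segments in $\operatorname{int}(Q)$. The norm does not decrease along these segments, so they avoid $S_0$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BD15} D. Boskos and D. V. Dimarogonas, \emph{Decentralized abstractions for feedback interconnected multi-agent systems}, arXiv:1502.08037, 2015.

\bibitem{BDejc} D. Boskos and D. V. Dimarogonas, \emph{Decentralized abstractions for multi-agent systems under coupled constraints}, European Journal of Control, 2019; arXiv:1506.05297.

\bibitem{BDsiam} D. Boskos and D. V. Dimarogonas, \emph{Abstractions of varying decentralization degree for reachability of coupled multi-agent systems}, SIAM Journal on Control and Optimization, 2019; earlier version, arXiv:1603.04780.

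\bibitem{BDaut} D. Boskos and D. V. Dimarogonas, \emph{Finite horizon discrete models for multi-agent control systems with coupled dynamics}, arXiv:2011.10619, 2020.

\bibitem{Isi} A. Isidori, \emph{Nonlinear Control Systems}, 3rd ed., Springer, 1995.

\bibitem{PGT} G. Pola, A. Girard and P. Tabuada, \emph{Approximately bisimilar symbolic models for nonlinear control systems}, Automatica 44 (2008), 2508--2516.

\bibitem{ZPMT} M. Zamani, G. Pola, M. Mazo and P. Tabuada, \emph{Symbolic models for nonlinear control systems without stability assumptions}, IEEE Transactions on Automatic Control 57 (2012), 1804--1809.

\bibitem{Zar} P. Zarchan, \emph{Tactical and Strategic Missile Guidance}, 6th ed., AIAA, 2012.

\end{thebibliography}

\end{document}
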